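# Polynomial-time convergence of a kernel learning FBSDE filter from coarse kernel covers

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel learning forward backward SDE (FBSDE) filter computes values of the filtering density along backward paths and summarizes them by a sum of Gaussian kernels. It was designed for high-dimensional problems. Its existing convergence analysis, however, has a rate that deteriorates with the dimension, restricts the likelihood, and gives no bound on the cost of training.

We prove that a modified FBSDE filter needs only a very coarse relation between the kernels and the true density. Suppose that the optimal filter is bounded above, apart from a polynomially small mass, by $C$ times some unknown mixture of $L$ well-conditioned Gaussians. Then our algorithm samples the filter with total variation error $\varepsilon$ in time polynomial in the dimension, the horizon, $1/\varepsilon$, $L$, $C$ and the size of the model. Training is included in this cost, and no mixing, filter stability or log-concavity is assumed. Kernel misspecification therefore affects the running time and leaves no error floor. Two lower bounds show that the original kernel output can need exponentially many terms, and that a power of $C$ is unavoidable for every algorithm.

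## 1. Introduction

The optimal filtering problem asks for the conditional law $\pi_t$ of a hidden state $S_t$ given noisy observations up to time $t$. Its main computational difficulty is the dimension of the state.

Linear Gaussian systems are solved by the Kalman filter (Kalman and Bucy [1]). Ensemble Kalman filters and Gaussian sum filters (Alspach and Sorenson [2]) carry Gaussian representations over to nonlinear systems, and their accuracy is limited by that of the representation. For example, Carrillo, Hoffmann, Stuart and Vaes [3] bound the error of the mean-field ensemble Kalman filter by a multiple of the departure of the true filter from Gaussianity.

Particle filters have no such bias (Crisan and Doucet [4]), but their weights collapse in high dimension (Snyder et al. [5]). Better bounds are known for local marginals under special structure, such as weak spatial interaction (Rebeschini and van Handel [6]) or mean-field interaction (Zhang, Sun, Chen and Yau [7]).

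A third line of work learns the density. Cantelobre et al. [8] obtain time-uniform bounds for Gaussian kernel models, assuming mixing and an order of smoothness that grows with the dimension. Bågmark, Andersson and Larsson [9] bound the error of a deep BSDE filter in terms of its training residual. The kernel learning FBSDE filter of Archibald and Bao [10] evaluates the density at random points by backward simulation and fits $L$ Gaussian kernels to these values.

Lyu and Bao [11] study the convergence of this last method. They state the rate $L^{-2/(4+d_x)}$ in dimension $d_x$, given sufficiently many gradient steps. Their global theorem requires a certain ratio of expected likelihoods to be below $1/2$, although that ratio equals $1$ when the observations carry no information. This leaves open when the method is efficient in high dimension.

We give an answer in terms of domination. If, apart from a small mass,
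$$\pi_t\le C\times(\text{a mixture of } L \text{ well-conditioned Gaussians}),$$
then filtering to accuracy $\varepsilon$ takes polynomial time (Theorem 4.10). The mixture is not given to the algorithm. It may depend arbitrarily on time and on the data, and its total variation distance from $\pi_t$ may be as large as $1-1/C$. The isotropic kernels of [11], with individual centers and bandwidths, are included. We know of no earlier polynomial-time guarantee under such a hypothesis, even for $L=1$.

We change the algorithm in two ways. First, the backward paths run to time $0$, and the learned kernels only decide where they branch. Second, the kernels are trained to lie above the density, using local moments in place of gradient descent. The mass of each new envelope is bounded independently of the mass of the previous one, so the losses do not compound.

Several ingredients have a history. Branching according to an importance function goes back to Kahn and Harris [12]. Backward particle systems with artificial densities appear in Briers, Doucet and Maskell [13], and learned twisting functions in Guarniero, Johansen and Lee [14]. Sinclair and Jerrum [15] showed that coarse estimates suffice for accurate sampling; see Rohatgi et al. [16] and Golowich et al. [17] for recent versions. In [15–17] the estimates are supplied. Alternating between sampling and re-estimating them is an idea of Jerrum, Sinclair and Vigoda [18]. Gatmiry, Kelner and Lee [19] locate mixture centers from posterior means under Gaussian noise. Our contribution is a polynomial-time learner for envelopes of merely dominated densities, together with a one-sided error analysis that closes this loop for the filter.

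Section 2 gives the setting and the backward representation. Section 3 describes the algorithm. Section 4 contains the convergence analysis, its consequences and the lower bounds. Section 5 concludes.

## 2. FBSDE Filter

We consider
$$dS_t=g(S_t)\,dt+\sigma_t\,dW_t,\qquad dO_t=h(S_t)\,dt+dV_t,\qquad 0\le t\le T.\tag{2.1}$$
Here $S_t\in\mathbb R^{d_x}$, $O_t\in\mathbb R^{d_y}$, $O_0=0$, and $\sigma_t$ is a deterministic square matrix. The initial state $S_0\sim p_0$ and the Brownian motions $W,V$ are independent. Let $P$ be the law of $(S,O)$, and let $\pi_t$ be the density of $S_t$ given $O_{[0,t]}$. We write $\mathcal N(\mu,\Sigma)$ for a Gaussian law or its density, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

The algorithm receives $\varepsilon\in(0,1)$, bounds $\Lambda\ge2$ and $\kappa\ge1$, and integers $L,C\ge1$. Set
$$D=\max\{d_x,d_y,T,\Lambda,1/\varepsilon\},\quad K=\lceil D^{c_0}\rceil,\quad \Delta t=T/K,\quad t_k=k\Delta t,\quad \delta=K^{-10}.$$
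The absolute constant $c_0$ is chosen large enough for the finitely many inequalities of the forms $aD^{a}\le K^{b}$ and $aK^ae^{-K^b}\le1$ used below, where $a,b>0$ are absolute. In particular, $\delta$ does not depend on $L$, $C$ or $\kappa$.

**Assumption 2.1.**

(i) The functions $g,h$ are $\Lambda$-Lipschitz, $|g(0)|,|h(0)|\le\Lambda$, and $\Lambda^{-1}I\preceq\sigma_t\sigma_t^T\preceq\Lambda I$.

(ii) $P(\sup_{t\le T}|S_t|>\Lambda)\le\delta$.

(iii) $p_0\le U_0$, where $U_0$ is a known positive combination of at most $L$ Gaussian densities and $\int U_0\le C$.

Let $\mathcal G(L,C)$ be the set of functions $\sum_{l=1}^L\alpha_l\mathcal N(\mu_l,\Sigma_l)$ such that $\alpha_l\ge0$, $\sum_l\alpha_l\le C$, $\Lambda^{-1}I\preceq\Sigma_l\preceq\Lambda I$, and each $\Sigma_l$ has condition number at most $\kappa$. Isotropic kernels correspond to $\kappa=1$.

**Assumption 2.2 (kernel cover).** For each $1\le k\le K$ there exists $F_k\in\mathcal G(L,C)$, depending measurably on $O_{[0,t_k]}$, with
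$$E\int(\pi_{t_k}-F_k)_+\,dx\le\delta.$$

The FBSDE system of [10, 11] expresses the density at $x$ as a weighted average of the earlier density along paths run backward from $x$. We use a discrete form of this representation in which the drift is moved into the weight.

Let $\bar g,\bar h$ be $g,h$ composed with the projection onto the ball $\{|x|\le\Lambda\}$. They are $\Lambda$-Lipschitz and bounded by $2\Lambda^2$. Let $P'$, with expectation $E'$, be the law of the Euler model
$$dS_t=\bar g(S_{t_{k-1}})\,dt+\sigma_t\,dW_t,\qquad dO_t=\bar h(S_{t_{k-1}})\,dt+dV_t,\qquad t_{k-1}<t\le t_k.$$
Put $a_k=\int_{t_{k-1}}^{t_k}\sigma_t\sigma_t^T\,dt$, $\phi_k=\mathcal N(0,a_k)$, $o_k=O_{t_k}-O_{t_{k-1}}$, and
$$G_k(x',x)=\frac{\phi_k(x-x'-\bar g(x')\Delta t)}{\phi_k(x-x')}\exp\Big(\bar h(x')\cdot o_k-\tfrac12|\bar h(x')|^2\Delta t\Big).$$
By Bayes' formula, the filter under $P'$ is $\pi'_k=\rho_k/Z_k$, where
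$$\rho_0=p_0,\qquad \rho_k(x)=\int\rho_{k-1}(x')\,\phi_k(x-x')\,G_k(x',x)\,dx',\qquad Z_k=\int\rho_k.\tag{2.2}$$
The algorithm uses the truncated kernels
$$Q_k(x',x)=\phi_k(x-x')\,G_k(x',x)\,\mathbf 1\{G_k(x',x)\le2,\ |x|\le\Lambda\}.$$
We write $Q_ku(x)=\int u(x')Q_k(x',x)\,dx'$ and $Q_{j,k}=Q_k\cdots Q_{j+1}$, with $Q_{k,k}$ the identity.

## 3. FBSDE Filter Algorithm

With the integer $c_1=c_1(\kappa)$ of Lemma 4.4, set
$$B=KLC,\qquad R=B^{c_1+20},\qquad N=R^2,\qquad M=R^3.$$
Every random choice below uses fresh randomness.

**(1) Initialization.** Set $k=1$ and take $U_0$ from Assumption 2.1.

**(2) Prediction.**

(2.a) Form the Gaussian sum $\bar U_k=2\,U_{k-1}*\phi_k$ and its mass $v_k=\int\bar U_k$.

(2.b) For a point $x$, the *backward tree* at $x$ starts with one particle, the root, at level $k$ and position $x$. A particle at level $j\ge1$ and position $x'$ reproduces as follows.

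- It generates a Poisson number of candidates. The mean is $M$ for the root and $\bar U_j(x')/U_j(x')$ for every other particle.
- The candidates $x''$ are independent, with the Gaussian mixture density proportional to $U_{j-1}(x'')\phi_j(x'-x'')$.
- Each candidate becomes a particle at level $j-1$ with probability $Q_j(x'',x')/(2\phi_j(x'-x''))$.

A particle at level $0$ and position $x'$ scores one point with probability $p_0(x')/U_0(x')$. Let $\xi$ be the total score.

**(3) Update.**

(3.a) Define a coin $\chi_k(x)$. If the tree at $x$ needs more than $R^5$ candidates, stop it and set $\chi_k(x)=0$. Otherwise set $\chi_k(x)=1$ with probability $\min\{1,\xi/M\}$, and $\chi_k(x)=0$ with the remaining probability. The unnormalized density estimate and its mass are
$$Y_k(x)=\bar U_k(x)\Pr(\chi_k(x)=1),\qquad z_k=\int Y_k.$$
The probability is conditional on the observations and on $U_0,\dots,U_{k-1}$. The algorithm accesses $Y_k$ only through coins.

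(3.b) Let $\psi$ be the constant $1$ or a Gaussian density. To *draw from* $Y_k\psi$, propose $x$ from the Gaussian mixture proportional to $\bar U_k\psi$, and accept it if $\chi_k(x)=1$. After $N$ rejections, return $0$. An accepted point has density exactly proportional to $Y_k\psi$.

**(4) Kernel function learning.**

(4.a) For each integer power of two $\lambda\in[1/(2\Lambda),\Lambda]$, repeat the following *trial* $B^5$ times.

- Draw $X,X'$ from $Y_k$. Add independent $\mathcal N(0,\lambda I)$ noises to obtain $y,y'$.
- Let $\hat\Gamma$ be the empirical covariance of $K$ draws from $Y_k\,\mathcal N(y,\lambda I)$.
- Let $\hat m$ be the empirical mean of $K$ draws from $Y_k\,\mathcal N(y',\lambda I)$.
- Obtain $\hat A$ by clipping the eigenvalues of $I-\hat\Gamma/\lambda$ to $[(1+2\kappa)^{-1},1/2]$.
- Return the kernel $\hat\gamma=\mathcal N(\hat\mu,\hat\Sigma)$, where
$$\hat\mu=y'+\hat A^{-1}(\hat m-y'),\qquad \hat\Sigma=\lambda(\hat A^{-1}-I).$$

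There are at most $K$ scales, so at most $B^6$ kernels are produced.

(4.b) Sample $X^1,\dots,X^N$ from $\bar U_k/v_k$ and set $\hat z_k=\frac{v_k}{N}\big(1+\sum_i\chi_k(X^i)\big)$.

(4.c) Let $U_k$ be $R\hat z_k$ times the average of the kernels from (4.a). Thus $U_k>0$ everywhere.

**(5) Resampling.** Output as many draws from $Y_k$ as desired. Given the observations and $U_0,\dots,U_{k-1}$, they are independent with a common law $\nu_k$.

**(6)** Increase $k$ by one and repeat (2)–(6) while $k\le K$.

We count real arithmetic operations, elementary functions, uniform, Gaussian and Poisson variates, and evaluations of $g,h,p_0$ and $a_k$. A symmetric eigendecomposition is charged $O(d_x^3)$.

## 4. Convergence Analysis for the kernel learning FBSDE filter

### 4.1 Kernel learning convergence analysis

In this subsection we condition on the observations and on the earlier kernels, and we drop the index $k$. The function $Y$ vanishes outside $\{|x|\le\Lambda\}$, since a root outside this ball has no children. We assume that $z>0$ and that $f=Y/z$ satisfies
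$$\int(f-F)_+\le K^{-6}\quad\text{for some }F\in\mathcal G(L,K^{12}C).\tag{4.1}$$
Put $\ell=\log B$. The symbol $\lesssim$ hides constants depending only on $\kappa$.

We use the Hanson–Wright inequality [20], combined with the Gaussian tail bound, in the following form. For $\zeta\sim\mathcal N(0,I)$, a symmetric matrix $H$, a vector $b$ and $u\ge1$, with probability at least $1-e^{-u}$,
$$|\zeta^TH\zeta-\operatorname{tr}H+b\cdot\zeta|\lesssim(\|H\|_F+|b|)\sqrt u+\|H\|u.\tag{4.2}$$
In particular, for any matrix $A$, we have $|A\zeta|^2\lesssim\|A\|_F^2+\|A\|^2u$ with the same probability.

Let $\gamma_l=\mathcal N(\mu_l,\Sigma_l)$ be the kernels of $F$. Splitting $\min\{f,F\}$ in proportion to the terms of $F$ gives
$$f=f_0+\sum_{l=1}^Lf_l,\qquad f_0\ge0,\qquad\int f_0\le K^{-6},\qquad 0\le f_l\le B^{12}\gamma_l.$$
For each $l$, choose a scale $\lambda_l$ from step (4.a) with $\lambda_lI\preceq\Sigma_l\preceq2\kappa\lambda_lI$.

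When studying component $l$, we rescale space so that $\lambda_l=1$. A bar over $f$, $f_j$ or $\gamma_j$ then denotes convolution with $\mathcal N(0,I)$. For every $j\ge1$, completing the square gives
$$\gamma_j\,\mathcal N(y,I)=\bar\gamma_j(y)\,\mathcal N(m_j(y),I-A_j),\tag{4.3}$$
where
$$A_j=(I+\Sigma_j)^{-1},\qquad m_j(y)=y-A_j(y-\mu_j).$$
We have $0\prec A_j\preceq I$ and $(1+2\kappa)^{-1}I\preceq A_l\preceq I/2$. Call $j$ *near* $l$ if $\int\sqrt{\bar\gamma_j\bar\gamma_l}\ge B^{-20}$, and *far* otherwise.

**Lemma 4.1.** *If $j$ is near $l$, then $\|A_j-A_l\|_F^2\lesssim\ell$. Moreover, there is $c_2=c_2(\kappa)$ such that $|m_j(y)-m_l(y)|^2\le c_2\ell$ outside a set of $\bar\gamma_l$-probability at most $B^{-20}$.*

**Proof.** Let $s_i\in(0,1+2\kappa]$ be the eigenvalues of $A_l^{-1/2}A_jA_l^{-1/2}$, and let $e=\mu_j-\mu_l$. Gaussian integration gives
$$20\ell\ge-\log\int\sqrt{\bar\gamma_j\bar\gamma_l}=\tfrac14e^T(A_j^{-1}+A_l^{-1})^{-1}e+\tfrac12\sum_i\log\frac{1+s_i}{2\sqrt{s_i}}.$$
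On $(0,1+2\kappa]$ we have $(s-1)^2\lesssim\log\frac{1+s}{2\sqrt s}$. Hence $\|A_j-A_l\|_F^2\le\sum_i(s_i-1)^2\lesssim\ell$.

Since $A_l^{-1}\preceq(1+2\kappa)A_j^{-1}$, we also have $|A_je|^2\le e^TA_je\lesssim\ell$. Finally,
$$m_j(y)-m_l(y)=A_je-(A_j-A_l)(y-\mu_l).$$
Apply (4.2) with $u=20\ell$ to the last term. ∎

Call $y$ *regular for $l$* if the following three conditions hold:

(a) $\bar f_0(y)+\sum_{j\text{ far}}\bar f_j(y)\le\bar f(y)/K$;

(b) $\bar\gamma_j(y)\le B^5\bar f(y)$ for all $j\ge1$;

(c) $|m_j(y)-m_l(y)|^2\le c_2\ell$ for all $j$ near $l$.

Let $\omega_l=\int f_l$. Call $l$ *retained* if $\omega_l\ge B^{-2}$ and its regular points have $\bar f_l$-mass at least $\omega_l/2$.

**Lemma 4.2.** *The function $f_0$ and the components that are not retained have total mass at most $4K^{-2}$.*

**Proof.** We sum over $l$ the $\bar f_l$-mass on which each condition fails. For a single $l$, condition (a) fails on mass at most
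$$K\int\frac{\bar f_l\bar f_0}{\bar f}+K\sum_{j\text{ far}}\int\frac{\bar f_l\bar f_j}{\bar f}.$$
The first integrals, summed over the components with a common scale, total at most $K^{-6}$. There are at most $K$ scales. In the second term,
$$\bar f_l\bar f_j/\bar f\le\sqrt{\bar f_l\bar f_j}\le B^{12}\sqrt{\bar\gamma_l\bar\gamma_j}.$$
Thus (a) contributes at most $K^{-4}+KL^2B^{-8}$ in total.

The set $\{\bar\gamma_j>B^5\bar f\}$ has $\bar f$-mass at most $B^{-5}$, so (b) contributes at most $L^2B^{-5}$. By Lemma 4.1, (c) contributes at most $L^2B^{-8}$.

These contributions sum to at most $K^{-2}$. The components for which more than half the mass is irregular therefore have total mass at most $2K^{-2}$. Those with $\omega_l<B^{-2}$ have total mass at most $K^{-2}$. Adding $\int f_0$ proves the claim. ∎

**Lemma 4.3.** *Let $y$ be regular for $l$. Let $\hat m,\hat\Gamma$ be the empirical mean and covariance of $K$ independent samples from $f^y=f\,\mathcal N(y,I)/\bar f(y)$, and form $\hat A$ as in step (4.a). With probability at least $0.9$,*
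$$|\hat m-m_l(y)|^2+\|\hat A-A_l\|_F^2\lesssim\ell.$$

**Proof.** Write $m_j=m_j(y)$. Let $\tilde f$ be the normalized part of $f^y$ that comes from near components, with mean $\tilde m$ and covariance $\tilde\Gamma$. By (a), (b) and (4.3),
$$d_{TV}(f^y,\tilde f)\le K^{-1},\qquad \tilde f\le2B^{17}\sum_{j\text{ near}}\mathcal N(m_j,I-A_j).\tag{4.4}$$
Under the $j$th Gaussian in this sum,
$$x-m_l=e_j+(I-A_j)^{1/2}\zeta,\qquad |e_j|^2\le c_2\ell.$$
For a symmetric matrix $H$, set
$$\psi_H(x)=(x-m_l)^TH(x-m_l)-\operatorname{tr}H(I-A_l).$$
Its mean under that Gaussian is $e_j^THe_j+\operatorname{tr}H(A_l-A_j)$. Fix $H$, a unit vector $b$ and $u\ge\ell$. By Lemma 4.1 and (4.2), each of the bounds
$$|b\cdot(x-m_l)|\lesssim\sqrt u,\qquad|\psi_H(x)|\lesssim\|H\|_F\sqrt u+\|H\|u$$
fails with probability at most $e^{-u}$. By (4.4), each fails under $\tilde f$ with probability at most $2B^{18}e^{-u}$. Integrating these tails gives
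$$|\tilde m-m_l|^2\lesssim\ell,\qquad\Big|\int\psi_H\tilde f\Big|\lesssim\|H\|_F\sqrt\ell+\|H\|\ell.$$
Subtracting $(\tilde m-m_l)^TH(\tilde m-m_l)$, we obtain the deterministic inequality
$$\big|\operatorname{tr}H(I-\tilde\Gamma-A_l)\big|\lesssim\|H\|_F\sqrt\ell+\|H\|\ell\quad\text{for all symmetric }H.\tag{4.5}$$

The rescaled support has diameter $r$ with $r^2\le8\Lambda^3$. By (4.4), the means of $f^y$ and $\tilde f$ differ by $O(r/K)$, and their covariances differ by $O(r^2/K)$ in Frobenius norm. The mean squared sampling errors are $O(r^2/K)$ and $O(r^4/K)$. These constants are absolute. Hence, with probability at least $0.9$,
$$|\hat m-\tilde m|\le1,\qquad\|\hat\Gamma-\tilde\Gamma\|_F\le1.$$
On this event the bound on $\hat m$ follows, and (4.5) holds for all $H$ with $\hat\Gamma$ in place of $\tilde\Gamma$.

Eigenvalue clipping is the Frobenius projection onto a convex set that contains $A_l$. Take $H=\hat A-A_l$, so that $\|H\|\le1$. The projection inequality gives
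$$\|H\|_F^2\le\operatorname{tr}H(I-\hat\Gamma-A_l)\lesssim\|H\|_F\sqrt\ell+\ell.$$
Therefore $\|H\|_F^2\lesssim\ell$. ∎

Call a trial *ideal* if its draws continue until acceptance, without the limit of $N$ proposals.

**Lemma 4.4.** *There is a positive integer $c_1=c_1(\kappa)$ with the following property. If $l$ is retained, an ideal trial at scale $\lambda_l$ returns, with probability at least $\omega_l^2/8$, a kernel satisfying*
$$\int(\gamma_l-B^{c_1}\hat\gamma)_+\le B^{-20}.\tag{4.6}$$

**Proof.** Give a sample $X\sim f$ the label $j$ with probability $f_j(X)/f(X)$. On the event that the label is $l$, the point $y$ has subprobability density $\bar f_l$. By Lemma 4.3, $\|\hat A-A_l\|_F^2\lesssim\ell$ with probability at least $0.9\,\omega_l/2$.

Fix such an $\hat A$. The second point $y'$ is independent of it. By (4.2) and $\bar f_l\le B^{12}\bar\gamma_l$, we have $|(\hat A-A_l)(y'-\mu_l)|^2\lesssim\ell$ outside a set of $\bar f_l$-mass at most $B^{-8}$. So this bound and $|\hat m-m_l(y')|^2\lesssim\ell$ hold together with probability at least
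$$0.9(\omega_l/2-B^{-8})\ge0.3\,\omega_l.$$
We have the identity
$$\hat\mu-\mu_l=\hat A^{-1}\big[\hat m-m_l(y')+(\hat A-A_l)(y'-\mu_l)\big].$$
Consequently, with probability at least $\omega_l^2/8$,
$$|\hat\mu-\mu_l|^2+\|\hat\Sigma-\Sigma_l\|_F^2\lesssim\ell.$$

Both covariances lie between $I$ and $2\kappa I$. Put
$$H=\Sigma_l^{1/2}\hat\Sigma^{-1}\Sigma_l^{1/2}-I,\qquad b=\Sigma_l^{1/2}\hat\Sigma^{-1}(\mu_l-\hat\mu).$$
Then $\|H\|_F^2+|b|^2\lesssim\ell$, and the spectrum of $I+H$ lies in $[1/(2\kappa),2\kappa]$. At $x=\mu_l+\Sigma_l^{1/2}\zeta$,
$$\log\frac{\gamma_l}{\hat\gamma}=\tfrac12\big[\operatorname{tr}H-\log\det(I+H)\big]+\tfrac12|\hat\Sigma^{-1/2}(\mu_l-\hat\mu)|^2+\tfrac12(\zeta^TH\zeta-\operatorname{tr}H)+b\cdot\zeta.$$
The first two terms are $\lesssim\ell$. By (4.2), so are the last two, outside a set of probability at most $B^{-20}$. This proves (4.6). ∎

The exponent $c_1$ does not depend on the proposal mass $v$. That mass affects only the number of rejections, so the definition of $R$ is not circular.

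**Theorem 4.5.** *If (4.1) holds and $v\le RK^4z$, then step (4) returns $U$ with*
$$E\int(Y-U)_+\le8K^{-2}z.$$

**Proof.** Couple each trial with its ideal version. A draw with acceptance probability $a$ needs more than $N$ proposals with probability $(1-a)^N\le1/(aN)$.

For a draw from $Y$, we have $a=z/v$. For a draw localized at $y$, we have $a=(Y*\phi)(y)/(\bar U*\phi)(y)$, where $\phi=\mathcal N(0,\lambda I)$. In an ideal trial $y$ has density $(Y*\phi)/z$, so again $E[1/a]=v/z$. There are at most $4B^7$ draws. Thus all trials agree with their ideal versions, except with probability at most $4B^7RK^4/N\le K^{-2}$.

Chebyshev's inequality gives $\Pr(\hat z<z/2)\le4v/(zN)\le K^{-2}$. By Lemma 4.4, the ideal trials produce a kernel $\hat\gamma_l$ satisfying (4.6) for every retained $l$, except with probability at most $Le^{-B/8}\le K^{-2}$.

Outside these three events,
$$\frac Uz\ge\frac{R}{2B^6L}\sum_{l\text{ retained}}\hat\gamma_l\ge B^{c_1+12}\sum_{l\text{ retained}}\hat\gamma_l.$$
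The factor $L$ allows one kernel to serve several components. Lemma 4.2 now gives
$$\int(f-U/z)_+\le4K^{-2}+LB^{-8}\le5K^{-2}.$$
On the exceptional events this integral is at most $1$. ∎

### 4.2 Backward branching convergence analysis

For the analysis only, define
$$w_0=p_0,\qquad\tilde w_k=Q_kw_{k-1},\qquad w_k=\min\{\tilde w_k,U_k\}.$$
Thus $w_k$ is the part of the density that has stayed below every envelope. Since $Q_k\le2\phi_k$, we have $\tilde w_k\le\bar U_k$. The next lemma shows that the tree recovers this part, although the algorithm cannot identify it.

**Lemma 4.6.** *For every observation record and all positive envelopes $U_0,\dots,U_{k-1}$ with $U_0\ge p_0$,*
$$\tilde w_k-\sqrt{K/M}\,\bar U_k-\frac M{R^5}\sum_{j=1}^kQ_{j,k}\bar U_j\ \le\ Y_k\ \le\ Q_{0,k}p_0\ \le\ \rho_k.$$

**Proof.** First consider the tree without the limit on candidates. The children of a nonroot particle at level $j$ and position $x'$ form a Poisson process with intensity
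$$U_{j-1}(x'')Q_j(x'',x')/U_j(x').$$
For the root, the denominator is $\bar U_k(x)/M$. By induction, the expected density of particles at level $j<k$ is
$$x'\longmapsto\frac{M}{\bar U_k(x)}\,U_j(x')\,Q_{j,k}(x',x).$$
Hence $E\xi=M\,Q_{0,k}p_0(x)/\bar U_k(x)$, which proves the upper bounds. The same formula shows that the expected number of candidates is
$$\frac{M}{\bar U_k(x)}\sum_{j=1}^kQ_{j,k}\bar U_j(x).\tag{4.7}$$

For the lower bound we thin the tree. For $1\le j<k$, keep each child of a level-$j$ particle at $x'$ independently with probability $w_j(x')/\tilde w_j(x')$, where $0/0=0$. Let $\xi_j(x')$ be the score of the thinned subtree of a level-$j$ particle at $x'$. We claim that, for $0\le j<k$,
$$E\xi_j=\frac{w_j}{U_j}\le1,\qquad E\xi_j^2\le(j+1)\frac{w_j}{U_j}.$$
For $j=0$ the score is Bernoulli and the claim holds. For $j\ge1$ the score is compound Poisson. By the induction hypothesis its mean is
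$$\frac{w_j}{\tilde w_j}\cdot\frac{Q_jw_{j-1}}{U_j}=\frac{w_j}{U_j}.$$
Its variance is the integral of $E\xi_{j-1}^2$ against the thinned intensity, which is at most $j\,w_j/U_j$. Adding the squared mean proves the claim.

The same calculation at the root shows that the thinned total score $\xi'\le\xi$ has mean $Ma$ and variance at most $KM$, where $a=\tilde w_k(x)/\bar U_k(x)\le1$. Therefore
$$E\min\{1,\xi/M\}\ge a-E|\xi'/M-a|\ge a-\sqrt{K/M}.$$
By Markov's inequality, the limit on candidates lowers the coin probability by at most (4.7) divided by $R^5$. Multiplying by $\bar U_k(x)$ completes the proof. ∎

### 4.3 Bayesian update convergence analysis

A worst-case bound for Bayes' formula loses a factor at every step. On average over the observations, relative mass is not amplified at all. Let $\mathcal F_j$ be generated by $O_{[0,t_j]}$ and all the random seeds of the algorithm. The seeds are independent of $(S,O)$.

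**Lemma 4.7.** *For every nonnegative $\mathcal F_j$-measurable random function $u$ and every $k\ge j$,*
$$E'\frac{\int Q_{j,k}u}{Z_k}\le E'\frac{\int u}{Z_j}.\tag{4.8}$$
*Moreover, $E'[v_k/Z_k]\le4R$ for every $k\ge1$.*

**Proof.** Under $P'$ and given $\mathcal F_j$, the increment $o_{j+1}$ has density $Z_{j+1}/Z_j$ with respect to $\mathcal N(0,\Delta t\,I)$. For each $x'$, the function $\phi_{j+1}(x-x')G_{j+1}(x',x)$ integrates to one against $dx$ and this Gaussian law. Hence
$$E'\Big[\frac{\int Q_{j+1}u}{Z_{j+1}}\,\Big|\,\mathcal F_j\Big]\le\frac{\int u}{Z_j},\qquad E'\Big[\frac1{Z_{j+1}}\,\Big|\,\mathcal F_j\Big]=\frac1{Z_j}.$$
Iterating the first relation gives (4.8).

Put $b_k=E'[\int U_k/Z_k]$. The second relation gives $E'[v_k/Z_k]=2b_{k-1}$. Given the observations and the earlier kernels, $\hat z_k$ has mean $z_k+v_k/N$. Also $z_k\le Z_k$ by Lemma 4.6. Thus
$$b_k\le R(1+2b_{k-1}/N).$$
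Since $b_0\le C\le2R$ and $N\ge4R$, induction gives $b_k\le2R$. ∎

### 4.4 FBSDE numerical scheme convergence

We first show how a bound on joint laws yields a cover of conditional densities.

**Lemma 4.8.** *Let $O$ have law $\mu$, and let $X$ have conditional density $\pi(x|O)$. Suppose that a probability law $\nu$, a function $F\ge0$ and a number $\eta>0$ satisfy*
$$\Pr((X,O)\in\mathcal E)\le\int_{\mathcal E}F(x|o)\,dx\,\nu(do)+\eta$$
*for all measurable $\mathcal E$. Then $E\int(\pi-F/\eta)_+\,dx\le2\eta$.*

**Proof.** Let $\mathcal B$ be the positive set in a Hahn decomposition of $\eta\nu-\mu$. Then $\mu(\mathcal B)\le\eta$, and $\nu\le\mu/\eta$ outside $\mathcal B$. Apply the hypothesis to $\mathcal E=\{o\notin\mathcal B,\ \pi>F/\eta\}$. It shows that the contribution from outside $\mathcal B$ is at most $\eta$. The contribution from $\mathcal B$ is also at most $\eta$. ∎

**Lemma 4.9.** *Under Assumptions 2.1 and 2.2, for every $1\le k\le K$,*
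$$d_{TV}(P,P')\le3K^{-1/3},\qquad E'\Big[1-\frac{\int Q_{0,k}p_0}{Z_k}\Big]\le7\delta,\qquad E'\int(\pi_k'-K^{10}F_k)_+\le12\delta.$$

**Proof.** Let $\bar P$ be the law of (2.1) with coefficients $\bar g,\bar h$. The two solutions agree until the signal leaves the ball, so $d_{TV}(P,\bar P)\le\delta$.

Let $\Omega_0$ be the event that, on each time step, $S$ and $O$ both stay within $K^{-2/5}$ of their values at the start of that step. The bounded drifts and the Gaussian maximal inequality give
$$P'(\Omega_0^c)\le4DK\exp\big(-K^{1/5}/(8D^3)\big)\le\delta.$$

By Girsanov's theorem, $\log(dP'/d\bar P)=\mathcal M_T+\frac12\langle\mathcal M\rangle_T$ for a continuous $P'$-martingale $\mathcal M$. On $\Omega_0$,
$$\langle\mathcal M\rangle_T\le2\Lambda^3TK^{-4/5}\le K^{-3/4}.$$
The exponential martingale inequality gives
$$P'(\mathcal M_T>K^{-1/3},\ \Omega_0)\le\exp(-K^{1/12}/2)\le\delta.$$
Thus $dP'/d\bar P\le1+2K^{-1/3}$ outside a set of $P'$-probability at most $2\delta$. For every event $\mathcal E$, it follows that
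$$P'(\mathcal E)\le(1+2K^{-1/3})P(\mathcal E)+4\delta\le2P(\mathcal E)+4\delta.\tag{4.9}$$
This proves the first bound.

The second quantity is the $P'$-probability that the true path violates the truncation in some $Q_j$ with $j\le k$. On $\Omega_0$,
$$\log G_j(S_{t_{j-1}},S_{t_j})\le4\Lambda^3K^{-2/5}\le\log2.$$
By (4.9), the path leaves the ball with $P'$-probability at most $6\delta$. The total is at most $7\delta$.

Finally, let $\mathcal E$ be an event about $(S_{t_k},O_{[0,t_k]})$, and let $P_O$ be the law of the observations under $P$. Assumption 2.2 and (4.9) give
$$P'(\mathcal E)\le\int_{\mathcal E}2F_k\,dx\,dP_O+6\delta.$$
Apply Lemma 4.8 with $\eta=6\delta$. ∎

### 4.5 Unified Convergence Analysis

**Theorem 4.10 (main theorem).** *Under Assumptions 2.1 and 2.2, the algorithm of Section 3 satisfies*
$$\max_{1\le k\le K}E\,d_{TV}(\nu_k,\pi_{t_k})\le\varepsilon.$$
*The expectation is over the observations of (2.1) and the randomness of the algorithm. Running all $K$ steps, with one output sample at each step, always takes at most*
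$$\big(LC\max\{d_x,d_y,T,\Lambda,1/\varepsilon\}\big)^{c(\kappa)}$$
*operations, where $c(\kappa)$ depends only on $\kappa$. For isotropic kernels the exponent is an absolute constant.*

**Proof.** We first work under $P'$.

*Branching error.* Lemmas 4.6 and 4.7 give
$$E'\frac{\int(\tilde w_k-Y_k)_+}{Z_k}\le4R\Big(\sqrt{K/M}+\frac{KM}{R^5}\Big)\le K^{-2}.\tag{4.10}$$

*Learning error.* By Lemmas 4.7 and 4.9 and Markov's inequality, with probability at least $1-16K^{-2}$ we have both
$$v_k\le RK^2Z_k,\qquad\int(\pi'_k-K^{10}F_k)_+\le K^{-8}.$$
This event is determined before step (4) at time $k$. Suppose that it occurs.

If $z_k\ge K^{-2}Z_k$, then $Y_k/z_k\le K^2\pi_k'$ by Lemma 4.6. Hence (4.1) holds with $F=K^{12}F_k$, and $v_k\le RK^4z_k$. So Theorem 4.5 applies. If $z_k<K^{-2}Z_k$, then $\int(Y_k-U_k)_+\le K^{-2}Z_k$ trivially.

Outside the event, the integral is at most $Z_k$. Therefore
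$$E'\frac{\int(Y_k-U_k)_+}{Z_k}\le24K^{-2}.\tag{4.11}$$

*Accumulation over time.* We have
$$0\le\tilde w_j-w_j\le(\tilde w_j-Y_j)_++(Y_j-U_j)_+$$
and the telescoping identity
$$Q_{0,k}p_0-\tilde w_k=\sum_{j=1}^{k-1}Q_{j,k}(\tilde w_j-w_j).$$
Write
$$\rho_k-Y_k=(\rho_k-Q_{0,k}p_0)+(Q_{0,k}p_0-\tilde w_k)+(\tilde w_k-Y_k).$$
Using Lemma 4.9, (4.8), (4.10) and (4.11), we obtain
$$E'[1-z_k/Z_k]\le7\delta+25(k-1)K^{-2}+K^{-2}\le26/K.$$

*Output law.* Both $\nu_k$ and $\pi_k'$ dominate the measure with density
$$\big(1-(1-z_k/v_k)^N\big)\,Y_k/Z_k.$$
Since $z_k(1-z_k/v_k)^N\le v_k/N$, it follows that
$$E'd_{TV}(\nu_k,\pi_k')\le E'\Big[1-\frac{z_k}{Z_k}+\frac{v_k}{NZ_k}\Big]\le\frac{27}K.$$

*Return to $P$.* The quantity $E\,d_{TV}(\nu_k,\pi_{t_k})$ is the total variation distance between two joint laws. The first is that of $O_{[0,t_k]}$, the learned kernels and an output sample. The second has $S_{t_k}$ in place of the output sample. Replacing $P$ by $P'$ changes each joint law by at most $3K^{-1/3}$. Hence
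$$E\,d_{TV}(\nu_k,\pi_{t_k})\le27/K+6K^{-1/3}\le\varepsilon.$$

*Cost.* Each step uses $O(B^7N)$ coins. Each coin uses at most $R^5$ candidates, and each candidate costs $O(B^6D^3)$. The total over $K$ steps is $O(R^8)$, which has the stated form. ∎

### 4.6 Consequences and lower bounds

The first consequence is global convergence with no condition on the likelihood.

**Corollary 4.11.** *Let $g,h$ be Lipschitz, let $\sigma_t$ be bounded and uniformly elliptic, and let $p_0$ be bounded by a finite Gaussian sum. For every $T$ and $\varepsilon$, there are parameters for which the algorithm has error at most $\varepsilon$.*

**Proof.** The variable $\sup_{t\le T}|S_t|$ has all moments, so Assumption 2.1 holds for large $\Lambda,L,C$. By dominated convergence, Assumption 2.2 holds with $F_k=C\mathcal N(0,I)$ once $C$ is large enough. ∎

The second says that the mere existence of a Gaussian sum within logarithmic Rényi divergence of the filter makes filtering tractable.

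**Corollary 4.12.** *Let Assumption 2.1 hold with $C=C_*$, and fix $\alpha>0$. Suppose there are densities $u_t\in\mathcal G(L,1)$, depending measurably on $O_{[0,t]}$, such that*
$$E\big[(\pi_t(S_t)/u_t(S_t))^\alpha\big]\le C_*^\alpha\qquad\text{for all }t\le T.$$
*Then error $\varepsilon$ is attained at cost $(DLC_*)^{c(\kappa,\alpha)}$.*

**Proof.** Markov's inequality gives $E\int(\pi_t-Cu_t)_+\le(C_*/C)^\alpha$. Take $C=\lceil C_*\delta^{-1/\alpha}\rceil$. ∎

We next verify the cover for a concrete class. Every coordinate is observed, and the signal need not be ergodic. The nonlinear terms are bounded, but they need not be small, local or slowly varying.

**Corollary 4.13.** *Let $g(x)=Jx+b(x)$, $h(x)=x+e(x)$, $\sigma_t=I$ and $p_0=\mathcal N(0,I)$. Suppose that $J$ is skew-symmetric, that $|b|^2+|e|^2\le\beta^2$, and that $\|J\|$ and the Lipschitz constants of $b,e$ are at most $\Lambda_0$. For every fixed $\beta$, error $\varepsilon$ is attained at cost polynomial in $d_x,T,\Lambda_0$ and $1/\varepsilon$.*

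**Proof.** Variation of constants gives
$$\sup_{t\le T}|S_t|\le|S_0|+\beta T+(1+T\Lambda_0)\sup_{t\le T}|W_t|.$$
So some $\Lambda$ of polynomial size satisfies Assumption 2.1, with exit probability at most $\delta/4$.

Fix $t$, and put $\tau=\log(2\Lambda)$ and $s=(t-\tau)_+$. Let $P^\circ$ be the law on $[0,t]$ with $b,e$ switched off on $[s,t]$. Girsanov's theorem gives $E^\circ(dP/dP^\circ)^2\le e^{\beta^2\tau}$.

Suppose $t>\tau$. Under $P^\circ$, given $S_s$ and $O_{[0,t]}$, the Kalman–Bucy equations give
$$S_t\sim\mathcal N\Big(m^\circ+\frac{e^{J\tau}S_s}{\cosh\tau},\ \tanh(\tau)I\Big),$$
where $m^\circ$ depends only on the observations. Let $u_t=\mathcal N(m^\circ,\tanh(\tau)I)$ and $q(\mathcal E)=\int_{\mathcal E}u_t\,dx\,dP^\circ_O$.

On $\{|S_s|\le\Lambda\}$, the shift from $m^\circ$ has norm at most $1$. Since $\tanh\tau\ge1/2$, the density ratio of the shifted Gaussian to $u_t$ has second moment at most $\exp(2)$ under $u_t$. Two applications of Cauchy–Schwarz give, for events about $(S_t,O_{[0,t]})$,
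$$P(\mathcal E)\le\delta/4+2e^{\beta^2\tau/2}q(\mathcal E)^{1/4}\le\delta/2+2^{10}\delta^{-3}e^{2\beta^2\tau}q(\mathcal E).$$
For $t\le\tau$, the filter under $P^\circ$ is exactly Gaussian with covariance $I$. The same bound holds with this filter as $u_t$.

Lemma 4.8 now verifies Assumption 2.2 with $L=\kappa=1$ and $C=\lceil2^{11}\delta^{-4}(2\Lambda)^{2\beta^2}\rceil$. ∎

Covering can be exponentially cheaper than approximating. In particular, no training rule removes the curse of dimensionality from a filter whose output is a positive sum of isotropic kernels.

**Proposition 4.14.** *There is a linear model in dimension $d$ whose filter is bounded by $\sqrt2$ times one isotropic Gaussian density, while every mixture $u$ of $L$ isotropic Gaussians satisfies*
$$d_{TV}(u,\pi_t)\ge c-\sqrt L\,e^{-c(d-1)}$$
*for an absolute constant $c>0$.*

**Proof.** Take $g=0$, $\sigma_t=I$, $h(x)=(2x_1,x_2,\dots,x_d)$ and $p_0=\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\frac12,1,\dots,1)$. This covariance is stationary for the Riccati equation. Hence
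$$\pi_t=\mathcal N(m_t,\Sigma)\le\sqrt2\,\mathcal N(m_t,I).$$

Split $u=\sum_l\alpha_l\gamma_l$ as $u_1+u_2$, where $u_1$ contains the kernels of variance at most $3/4$. For each such kernel, the last $d-1$ coordinates give $\int\sqrt{\pi_t\gamma_l}\le(4\sqrt3/7)^{(d-1)/2}$. Since $\sum_l\sqrt{\alpha_l}\le\sqrt L$,
$$\int\min\{\pi_t,u_1\}\le\sqrt L\,(4\sqrt3/7)^{(d-1)/2}.$$
The first marginal of $u_2$ is bounded by the maximum of the $\mathcal N(0,3/4)$ density. The first marginal of $\pi_t$ has variance $1/2$ and exceeds this level on a fixed interval around its mean. Hence $\int\min\{\pi_t,u_2\}\le1-c$. Adding the two bounds, and decreasing $c$ if necessary, proves the claim. ∎

Finally, polynomial dependence on $C$ is necessary.

**Proposition 4.15.** *For arbitrarily large $C$ there is a family of models satisfying Assumptions 2.1 and 2.2 with $L=\kappa=T=1$, $\varepsilon=1/4$ and $D=O(\log^4C)$, with the following property. Every algorithm that accesses $h$ by evaluation and samples $\pi_1$ with expected total variation error at most $1/4$ on this family needs at least $C^{1/14}$ evaluations in the worst case.*

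**Proof.** Let $d_x=m$, $d_y=2m$, $g=0$, $\sigma_t=I$ and $p_0=\mathcal N(0,m^4I)$. Assign to each orthant $s$ a word $c_s\in\{\pm1\}^{2m}$, and set
$$h(x)=2\min\{1,|x_1|,\dots,|x_m|\}\,c_{\operatorname{sign}x}.$$
For large $m$, Assumption 2.1 holds with $\Lambda=2m^4$.

Let $q$ be the product of $\mathcal N(0,(m^4+t)I)$ and Wiener measure. Since $|h|^2\le8m$, Girsanov's theorem gives, for events about $(S_t,O_{[0,t]})$,
$$P(\mathcal E)\le e^{4m}q(\mathcal E)^{1/2}\le\delta/2+2\delta^{-1}e^{8m}q(\mathcal E).$$
By Lemma 4.8, Assumption 2.2 holds with $C=\lceil e^{9m}\rceil$ for large $m$.

Now choose the words independently and uniformly. With probability $1-o(1)$, the signal stays in its initial orthant $s$ with all coordinates at least $1$ in absolute value. On this event $O_t=2c_st+V_t$. Nearest-word decoding of $O_1/2$ therefore recovers $s$ with error probability at most
$$2^m\big((1+e^{-2})/2\big)^{2m}+o(1)=o(1).$$
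A sampler with error at most $1/4$ must then output a point of orthant $s$ with probability at least $3/4-o(1)$.

Replace $O_t$ by $2c_st+V_t$, which changes probabilities by $o(1)$. Then $s$ is uniform and independent of $O$. Generate the words by planting $c_s$ in an independent random table. If the algorithm makes at most $n$ evaluations on the unplanted table, its queried orthants and its output are independent of $s$. The planted and unplanted runs agree until orthant $s$ is queried. So the success probability is at most $(n+1)2^{-m}+o(1)$. For large $m$, this forces $n\ge2^{m-1}\ge C^{1/14}$. ∎

## 5. Conclusions

We have shown that nonlinear filtering takes polynomial time whenever the optimal filter has a cover of polynomial mass by polynomially many well-conditioned Gaussian kernels. The algorithm finds its own cover, and the backward tree turns that cover into accurate samples. Errors from successive steps add on average, so no stability or likelihood condition is needed.

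The result is a complexity theorem, and it has limits. The polynomial has high degree, so the stated parameters are not a practical tuning. The algorithm stores past kernels and observations, and its cost per step grows with time. The error is averaged over observations generated by the model. Finally, the exponent depends on the condition number $\kappa$ of the kernels, and we do not know whether this dependence can be removed.

## References

[1] R. E. Kalman and R. S. Bucy, New results in linear filtering and prediction theory, *J. Basic Eng.* 83 (1961).

[2] D. L. Alspach and H. W. Sorenson, Nonlinear Bayesian estimation using Gaussian sum approximations, *IEEE Trans. Automat. Control* 17 (1972).

[3] J. A. Carrillo, F. Hoffmann, A. M. Stuart and U. Vaes, The mean-field ensemble Kalman filter: near-Gaussian setting, *SIAM J. Numer. Anal.* 62 (2024).

[4] D. Crisan and A. Doucet, A survey of convergence results on particle filtering methods for practitioners, *IEEE Trans. Signal Process.* 50 (2002).

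[5] C. Snyder, T. Bengtsson, P. Bickel and J. Anderson, Obstacles to high-dimensional particle filtering, *Mon. Weather Rev.* 136 (2008).

[6] P. Rebeschini and R. van Handel, Can local particle filters beat the curse of dimensionality?, *Ann. Appl. Probab.* 25 (2015).

[7] J. Zhang, Z. Sun, Y. Chen and S.-T. Yau, Solving arbitrarily high-dimensional nonlinear filtering problem in real time via mean-field approximation, arXiv:2612.38861.

[8] T. Cantelobre, C. Ciliberto, B. Guedj and A. Rudi, Closed-form filtering for non-linear systems, arXiv:2402.09796.

[9] K. Bågmark, A. Andersson and S. Larsson, Nonlinear filtering based on density approximation and deep BSDE prediction, arXiv:2508.10630.

[10] R. Archibald and F. Bao, A kernel learning method for backward SDE filter, arXiv:2201.10600.

[11] Y. Lyu and F. Bao, Convergence analysis of kernel learning FBSDE filter, arXiv:2405.13390.

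[12] H. Kahn and T. E. Harris, Estimation of particle transmission by random sampling, *Nat. Bur. Standards Appl. Math. Ser.* 12 (1951).

[13] M. Briers, A. Doucet and S. Maskell, Smoothing algorithms for state-space models, *Ann. Inst. Statist. Math.* 62 (2010).

[14] P. Guarniero, A. M. Johansen and A. Lee, The iterated auxiliary particle filter, *J. Amer. Statist. Assoc.* 112 (2017).

[15] A. Sinclair and M. Jerrum, Approximate counting, uniform generation and rapidly mixing Markov chains, *Inform. and Comput.* 82 (1989).

[16] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski and D. J. Foster, Taming imperfect process verifiers: a sampling perspective on backtracking, arXiv:2510.03149.

[17] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy, Reject, resample, repeat: understanding parallel reasoning in language model inference, arXiv:2603.07887.

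[18] M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, *J. ACM* 51 (2004).

[19] K. Gatmiry, J. Kelner and H. Lee, Learning mixtures of Gaussians using diffusion models, arXiv:2404.18869.

[20] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.* 18 (2013).
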